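\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newenvironment{proof}{\par\noindent\textbf{Proof:} }{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Limits of improvement in estimating location parameters of two exponential distributions with ordered scale parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An order restriction $\sigma_1\le\sigma_2$ on the scale parameters of two exponential distributions can be used to improve the best affine equivariant estimator (BAEE) of either location parameter $\mu_i$. We determine how large the improvement can be under squared error loss. Among all estimators whose risk nowhere exceeds that of the BAEE, the largest relative risk reduction at a given parameter point is, up to absolute constants,
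$[n_i\{1-\sigma_1/\sigma_2+\min(n_1,n_2)^{-1/2}\}]^{-2/3}$.
This holds at every point and for all sample sizes $n_1,n_2\ge2$. The constant is asymptotically $3^{2/3}$ when $1-\sigma_1/\sigma_2$ tends to zero more slowly than $\min(n_1,n_2)^{-1/2}$. For equal scales and a common sample size $n$ the largest reduction is of order $n^{-1/3}$, whereas the known Stein type and Brewster--Zidek type estimators save at most $1/(n+1)$. For a single sample it is of order $n^{-2/3}$. Explicit estimators attain these orders at a prescribed value of $\mu_i$, and we show that such gains cannot persist over long intervals of $\mu_i$. The results also hold for type-II censored samples, progressively censored samples and record values.

\noindent\textit{MSC2020:} 62F10, 62F30, 62C20
\end{abstract}

\section{Introduction}
When the parameters of several populations are known to be ordered, the usual estimators can often be replaced by estimators with uniformly smaller risk; see \cite{vE}. Much less is known about how much risk can be saved. We study this question for the guarantee times of two exponential lifetime distributions whose failure rates are ordered.

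For $i=1,2$, let $X_{i1},\ldots,X_{in_i}$, $n_i\ge2$, be independent samples from the densities $\sigma_i^{-1}e^{-(x-\mu_i)/\sigma_i}$, $x>\mu_i$. The parameter $\theta=(\mu_1,\mu_2,\sigma_1,\sigma_2)$ belongs to $\Theta_0=\{\theta:0<\sigma_1\le\sigma_2\}$. Let $X_{i(1)}$ be the minimum of the $i$-th sample, and put $Y_i=n_iX_{i(1)}$, $\nu_i=n_i\mu_i$ and $T_i=\sum_j(X_{ij}-X_{i(1)})$. The statistic $(Y_1,T_1,Y_2,T_2)$ is sufficient and has independent components, with
\begin{equation}\label{model}
(Y_i-\nu_i)/\sigma_i\sim\Gamma_1,\qquad T_i/\sigma_i\sim\Gamma_{n_i-1}.
\end{equation}
Here $\Gamma_r$ denotes a gamma variable with shape $r$ and scale $1$.

Estimating $\mu_i$ is equivalent to estimating $\nu_i$, for which we use the risk $R(\theta,\delta)=E_\theta(\delta-\nu_i)^2/\sigma_i^2$. The BAEE is $\delta_0=Y_i-T_i/n_i$, with constant risk $R_0=1+1/n_i$. Let $\mathcal D_i$ be the class of \emph{all} estimators with $R(\theta,\delta)\le R_0$ throughout $\Theta_0$, and define
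\[
I(\theta,\delta)=1-\frac{R(\theta,\delta)}{R_0},\qquad
G_i(\theta)=\sup_{\delta\in\mathcal D_i}I(\theta,\delta).
\]
Thus $100\,G_i(\theta)$ is the largest percentage risk improvement available at $\theta$. Our aim is to find it.

We next review the earlier work. Vijayasree, Misra and Singh \cite{VMS} applied the technique of \cite{BZ} to obtain Stein type estimators in $\mathcal D_i$. Patra, Petropoulos, Bajpai and Garg \cite{PPBG} considered bowl-shaped losses and Pitman closeness. They proposed estimators that also use the minimum of the other sample, and derived Brewster--Zidek type estimators by the method of \cite{K}. In their tables, the estimators dominating the BAEE improve on it by at most $2.7\%$, and by less than $1\%$ when $n_1\ge20$. Bajpai, Patra and Kayal \cite{BPK} treated several populations under linex loss. These papers give sufficient conditions for domination, but do not bound the improvement over all of $\mathcal D_i$.

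For one exponential sample of size $n$, Rukhin and Strawderman \cite{RS} showed that the BAEE of $\mu+b\sigma$ is inadmissible when $0\le b<1/n$ or $b>1+1/n$. Rukhin \cite{R86} proved admissibility for the values in between, and in \cite{R87} he studied the largest possible improvement for a normal variance. Minimizing a Bayes risk, or the risk at one point, under a bound on the maximum risk goes back to Hodges and Lehmann \cite{HL52} and Bickel \cite{B}. A general two-point inequality for such problems is due to Brown and Low \cite{BL}.

To describe our results, write
\[
\eta=\frac{\sigma_1}{\sigma_2},\qquad \tau=\frac1{\sqrt{\min(n_1,n_2)}},\qquad
d_i=\frac1{n_i(1-\eta+\tau)}.
\]
We prove that $G_i(\theta)/d_i^{2/3}$ lies between two positive absolute constants. We also prove that this ratio tends to $3^{2/3}$ along every sequence of sample sizes and parameters for which
\begin{equation}\label{limit}
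\eta\to1\qquad\text{and}\qquad(1-\eta)/\tau\to\infty.
\end{equation}
For $n_1=n_2=n$, the best improvement therefore has order $n^{-1/3}$ at $\eta=1$ and order $n^{-2/3}$ at a fixed $\eta<1$. Both orders are larger than the bound $1/(n+1)$ that applies to the estimators for ordered scales in \cite{VMS,PPBG,BPK}; see Remark \ref{cap}. The exponent $2/3$ comes from the jump of the exponential density, which allows the risk function to have a narrow and deep minimum at a chosen value of $\mu_i$.

The paper is arranged as follows. Section \ref{s2} constructs the improved estimators, and Section \ref{s3} bounds from below the risk of every member of $\mathcal D_i$. The two parts are combined in Section \ref{s4}. Section \ref{s5} covers special sampling schemes.

\section{Improved estimation of $\mu_i$}\label{s2}
We treat both components together. Fix $i$, write $n,\nu,\sigma,Y,T$ for the quantities of the $i$-th sample, and mark those of the other sample by a star. Put
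\[
S=Y+T,\qquad Z=(Y_*,T_*),\qquad \ell=\log(1/\eta),
\]
and let $\iota=1$ if $i=1$ and $\iota=-1$ if $i=2$. Note that $1/(2n)\le d_i\le n^{-1/2}$.

By the Rao--Blackwell theorem it is enough to consider functions of $(Y,T,Z)$. The problem is invariant under separate shifts of the samples and a common change of scale. Hence $G_i$ depends on $\theta$ only through $\eta$, and we may aim at the value $\mu_i=0$.

\begin{remark}\label{cap}\rm
The estimators for ordered scales in \cite{VMS,PPBG,BPK} all have the form $Y-\psi(T,Z)$. Since $Y$ is independent of $(T,Z)$, such an estimator has risk at least $\mathrm{Var}(Y)/\sigma^2=1$. Therefore $I(\theta,\delta)\le1/(n+1)$ for every $\theta$.
\end{remark}

We shall use the following standard sign change argument (compare Lemma 2.1 of \cite{K}).

\begin{lemma}\label{sign}
Suppose that $V$ is non-negative to the left of $x_0$, non-positive to the right of $x_0$, and that $\int V\,dP\le0$. Then $\int V\lambda\,dP\le0$ for every non-decreasing $\lambda\ge0$.
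\end{lemma}
\begin{proof}
Integrate the inequality $V(x)\lambda(x)\le V(x)\lambda(x_0)$.
\end{proof}

\subsection{Improvement over the BAEE of $\mu_i$}
Let $h(y,t,z)$ be measurable, with $|h|$ bounded by a multiple of $t+t_*$. Define
\[
Ah(y,t,z)=\int_0^t\Big(\frac vt\Big)^{n-2}h(y+t-v,v,z)\,dv,\qquad
Uh=h^2-\frac{2t}{n}h+2Ah.
\]
Given $S=s$ and $Z$, the density of $T$ is
\begin{equation}\label{cond}
(n-1)t^{n-2}(s-\nu)^{1-n},\qquad 0<t<s-\nu.
\end{equation}
Since $Y-\nu=s-\nu-T$, Fubini's theorem gives $E\{(Y-\nu)h\mid S,Z\}=E\{Ah\mid S,Z\}$. We obtain an unbiased estimate of the risk difference, in the manner of \cite{S}:
\begin{equation}\label{ure}
\sigma^2\{R(\theta,\delta_0+h)-R_0\}=E_\theta\,Uh(Y,T,Z).
\end{equation}

\begin{definition}\rm
Such a function $h$ is a \emph{one-sided correction} if
\begin{itemize}
\item[(i)] $h\ge0$ everywhere or $h\le0$ everywhere, and
\item[(ii)] $E_\theta\,Uh(y,T,Z)\le0$ for every real $y$ and every $\theta\in\Theta_0$.
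\end{itemize}
\end{definition}
If $h$ does not depend on $y$, then (ii) says exactly that $\delta_0+h\in\mathcal D_i$. So the Stein type estimators of \cite{VMS} and the Brewster--Zidek type estimator of $\mu_1$ in \cite{PPBG} provide examples.

We apply the correction on only one side of $y=0$. This saves some risk when $\nu<0$, and we spend the saving on a modification near $y=0$. Put $\chi(y)=1\{y<0\}$ if $h\ge0$, and $\chi(y)=1\{y\ge0\}$ otherwise. Let $k=(4n+2)/(3n)$, so that $4/3<k\le5/3$. For $s>0$ define the following functions of $(s,z)$:
\[
J=\frac{n^2}{s^2}|Ah(0,s,z)|,\qquad
a=\min\Big\{\frac12,\Big(\frac{2J}k\Big)^{1/3}\Big\},\qquad b=a\sqrt{1-ka}.
\]
Further, let
\[
p(x)=\Big(1-\frac xn\Big)^{n-2},\qquad
\beta(x)=\begin{cases}a-x,&0\le x\le a,\\ -(b+x),&-b\le x<0,\\ 0,&\text{otherwise}.\end{cases}
\]
With $a$ and $b$ evaluated at $(S,Z)$, the proposed estimator is
\begin{equation}\label{est}
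\delta^h=\delta_0+\chi(Y)h(Y,T,Z)+\frac Sn\,\frac{\beta(nY/S)}{p(nY/S)}\,1\{S>0\}.
\end{equation}
The symbols $\widetilde P$ and $\widetilde E$ will refer to the law under which $S/\sigma\sim\Gamma_{n+2}$, while $Z$ is independent of $S$ and has its distribution under $\theta$.

\begin{theorem}\label{construct}
If $h$ is a one-sided correction, then $\delta^h\in\mathcal D_i$. Moreover, at every $\theta\in\Theta_0$ with $\mu_i=0$,
\begin{equation}\label{gain}
I(\theta,\delta^h)\ge\frac{n-1}{n}\,\widetilde E\{a^2(1-a)\}.
\end{equation}
\end{theorem}
\begin{proof}
Write $s=y+t$. If $y\ge0$, the first argument of $h$ is non-negative throughout the integral defining $Ah$. If $y<0$, the part of the integral on which it is non-negative equals $(s/t)^{n-2}Ah(0,s,z)$ for $s>0$, and is empty otherwise. Hence, for either sign of $h$,
\[
U(\chi h)=\chi\,Uh-2\,(s/t)^{n-2}|Ah(0,s,z)|\,1\{y<0<s\}.
\]
The first term has non-positive expectation by (ii), because $Y$ is independent of $(T,Z)$.

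Now condition on $S=s>0$ and $Z$. Put
\[
\xi=\frac{n\nu}s,\qquad \xi_-=\max(-\xi,0),\qquad
\Lambda=\frac{n-1}n\Big(\frac sn\Big)^2\Big(\frac s{s-\nu}\Big)^{n-1}.
\]
By \eqref{cond}, the second term has conditional expectation $-2J\xi_-\Lambda$, which is at most $-ka^3\xi_-\Lambda$.

The variable $x=nY/s$ has conditional density $(n/s)^2\Lambda\,p(x)$ on $(\xi,n)$, and
\[
\delta_0-\nu=\frac sn\Big\{\Big(1+\frac1n\Big)x-1-\xi\Big\}.
\]
The product of the last two terms of \eqref{est} is never positive. Expanding the square and using \eqref{ure}, we get
\begin{equation}\label{riskF}
\sigma^2\{R(\theta,\delta^h)-R_0\}\le E_\theta[\Lambda F(\xi)1\{S>0\}],
\end{equation}
where
\[
F(\xi)=\int_\xi^n\Big[\frac{\beta^2}{p}+2\beta\Big\{\Big(1+\frac1n\Big)x-1-\xi\Big\}\Big]dx-ka^3\xi_-.
\]

We show that $F\le0$. We have $p\ge1$ on $[-b,0]$, and $1/p\le1/(1-x)\le1+2x$ on $[0,a]$. With $f=\beta^2/p+2(1+1/n)x\beta$, integration gives
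\begin{equation}\label{three}
\int_0^af\le\frac k2a^3+\frac{a^4}6,\qquad
\int_{-b}^0f\le\frac k2b^3,\qquad
2\int_{-b}^a\beta=a^2-b^2=ka^3.
\end{equation}
If $\xi\le-b$, the terms containing $\xi$ cancel. Since $b^3\le a^3(1-ka)$,
\[
F(\xi)\le\frac k2(a^3+b^3)+\frac{a^4}6-ka^3\le a^4\Big(\frac16-\frac{k^2}2\Big)\le0.
\]
If $-b<\xi<0$, then $\beta\le0$ on $[-b,\xi]$, and
\[
F'(\xi)=-\frac{\beta(\xi)^2}{p(\xi)}+2\beta(\xi)\Big(1-\frac\xi n\Big)+2\int_{-b}^\xi\beta\le0.
\]
Thus $F(\xi)\le F(-b)\le0$. If $\xi\ge0$, the integrand of $F$ is non-positive, because $0\le\beta/p\le1/2$ and $2(1+1/n)x\le3/2$ on $[0,a]$. This proves $\delta^h\in\mathcal D_i$.

Finally let $\nu=0$. Then $\xi=0$ and $S/\sigma\sim\Gamma_n$. By \eqref{three},
\[
F(0)\le\frac k2a^3+\frac{a^4}6-a^2\le-a^2(1-a).
\]
Weighting the density of $S$ by $\{S/(n\sigma)\}^2$ gives $R_0$ times its density under $\widetilde P$. So \eqref{gain} follows from \eqref{riskF}.
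\end{proof}

\begin{corollary}\label{simple}
If $h$ is a one-sided correction, $\mu_i=0$ and $0<j\le1$, then
\[
I(\theta,\delta^h)\ge\tfrac1{16}\,j^{2/3}\,\widetilde P(J\ge j).
\]
\end{corollary}
\begin{proof}
On $\{J\ge j\}$ we have $j^{1/3}/2\le a\le1/2$. Also $(n-1)/n\ge1/2$.
\end{proof}

The effect is already visible at moderate sample sizes.

\begin{example}\rm
Let $i=1$, $25\le n_1=n\le100$ and $n_2=n+1$. Take $h=\frac{t}{10n}1\{t>t_*\}$. With $w=T/(n\sigma)$,
\[
R(\theta,\delta_0+h)-R_0=E[(0.2w-0.19w^2)1\{T>T_*\}].
\]
At $\eta=1$ this equals $\frac{n-1}{2n}\{0.2-0.19(1+\pi_n)\}$, where $\pi_n=\binom{2n}n4^{-n}$. It is negative because $\pi_n\ge\pi_{100}>1/19$. Let $F_*$ be the distribution function of $\Gamma_n$. Since $F_*(e^x)$ is log-concave, $F_*(\eta v)/F_*(v)$ is non-decreasing in $v$. By Lemma \ref{sign} the risk difference is non-positive for all $\eta\le1$, so $h$ is a one-sided correction.

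Here $J=\frac1{10}\{1-(T_*/S)^n\}_+$. If $S/T_*\ge1+2/n$, then
\[
J\ge\tfrac1{10}(1-1.08^{-25})>0.085\ge k/16,
\]
and so $a=1/2$. At $\eta=1$, the $\widetilde P$-probability that $S/T_*\ge1+2/n$ is the probability that a $\mathrm{Beta}(n+2,n)$ variable exceeds its mean. This is at least $1/2$, since the median of that distribution exceeds its mean \cite{GM}. Therefore
\[
I(\theta,\delta^h)\ge\tfrac{24}{25}\cdot\tfrac18\cdot\tfrac12=6\%\qquad\text{whenever }\mu_1=0,\ \sigma_1=\sigma_2.
\]
For comparison, the bound of Remark \ref{cap} is below $4\%$ at $n=25$ and below $1\%$ at $n=100$.
\end{example}

\subsection{Two classes of improved estimators for $\mu_i$}
Let $\phi(y,t,z)$ be bounded and locally absolutely continuous along each line $y+t=s$. Suppose that $\dot\phi=t\,\frac{d}{dt}\phi(s-t,t,z)$, taken at fixed $s$ and $z$, is also bounded. Consider
\begin{equation}\label{hphi}
h=\frac t{n^2}\Big(\phi+\frac{\dot\phi}n\Big).
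\end{equation}
Along each such line, $t^{n-2}h$ is the derivative of $t^n\phi/n^3$. Hence $Ah=t^2\phi/n^3$, and
\begin{equation}\label{V}
Uh=\frac{t^2}{n^4}V,\qquad V=\Big(\phi+\frac{\dot\phi}n\Big)^2-2\dot\phi,\qquad
J=\frac{|\phi(0,s,z)|}n.
\end{equation}

Our first choice of $\phi$ uses the order restriction. For $M\ge10$, let $\kappa=2/(1+8/M)$ and $c_0=E\log\Gamma_{n_*-1}-E\log\Gamma_{n+1}$. Put
\[
\zeta=\iota\Big(\log\frac{t_*}t-c_0\Big),\qquad
\psi(\zeta)=\frac{\kappa}{\max(\zeta+2M\tau,\,M\tau)},\qquad \phi=\iota\,\psi(\zeta).
\]
Let $\delta_M$ be the estimator given by \eqref{est} and \eqref{hphi}. It is equivariant under a common change of scale.

\begin{theorem}\label{ordered}
For every $M\ge10$, $\delta_M\in\mathcal D_i$. At points with $\mu_i=0$ the following hold.
\begin{itemize}
\item[(i)] If $\eta\ge1/2$, then $I(\theta,\delta_{10})\ge d_i^{2/3}/270$.
\item[(ii)] Under \eqref{limit}, $\liminf I(\theta,\delta_M)/d_i^{2/3}\ge(3\kappa/2)^{2/3}$ for each fixed $M$.
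\end{itemize}
\end{theorem}
\begin{proof}
We have $\dot\phi=-\psi'(\zeta)$. This is $0$ for $\zeta<-M\tau$ and $\psi^2/\kappa$ for $\zeta>-M\tau$. Since $n\tau\ge1$, we get $0\le\dot\phi/n\le\psi/M$, so $h$ has the sign of $\iota$. Moreover, $V=\kappa^2/(M\tau)^2$ for $\zeta<-M\tau$, and
\[
V\le\psi^2\Big\{\Big(1+\frac1M\Big)^2-\frac2\kappa\Big\}\le-\frac5M\psi^2\qquad\text{for }\zeta>-M\tau.
\]

By \eqref{V}, it remains to show that $EV\le0$ when $T/\sigma\sim\Gamma_{n+1}$. Under this law $\zeta-\ell$ has mean zero and a positive log-concave density that does not depend on $\theta$. Since $\mathrm{Var}(\log\Gamma_r)=\sum_{l\ge r}l^{-2}\le1/(r-\frac12)$, its variance is at most $1/n+4/n_*\le5\tau^2$. For $|\zeta|<M\tau$ we have $\psi\ge\kappa/(3M\tau)$. When $\ell=0$, Chebyshev's inequality therefore gives
\[
EV\le\frac{\kappa^2}{M^2\tau^2}\Big\{\frac5{M^2}-\frac5{9M}\Big(1-\frac5{M^2}\Big)\Big\}\le0.
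\]
For $\ell>0$, the likelihood ratio with respect to $\ell=0$ is non-decreasing in $\zeta$, by log-concavity. Lemma \ref{sign} gives $EV\le0$ again. Thus $h$ is a one-sided correction, and $\delta_M\in\mathcal D_i$.

Now $J=\psi(\zeta)/n$, with $\zeta$ evaluated at $t=S$. Under $\widetilde P$, the mean of $\zeta-\ell$ is $-\iota/(n+1)$ and its variance is at most $5\tau^2$. Hence
\begin{equation}\label{moment}
\widetilde E(\zeta-\ell)^2\le6\tau^2.
\end{equation}
In particular $\widetilde P(\zeta\le\ell+4\tau)\ge1/2$. Let $M=10$ and $\eta\ge1/2$, so that $\kappa>1$ and $\ell\le2(1-\eta)$. On this event $J\ge1/\{n(\ell+24\tau)\}\ge d_i/24$, and Corollary \ref{simple} gives (i).

Under \eqref{limit} we have $n\to\infty$, $d_i\to0$, $k\to4/3$, $\tau/\ell\to0$ and $n\ell d_i\to1$. By \eqref{moment}, $J/d_i\to\kappa$ in probability. So $a^2(1-a)/d_i^{2/3}\to(3\kappa/2)^{2/3}$ in probability, and (ii) follows from \eqref{gain} and Fatou's lemma.
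\end{proof}

Our second choice uses only the $i$-th sample. Fix $\sigma_0>0$ and put $y_0=n\sigma_0$. Set $\phi=0$ for $y\ge y_0$, and for $y<y_0$ set
\[
r=\frac{y+t-y_0}{y_0-y},\qquad \phi=\frac13\big(1-2\sqrt n\,|r|\big)_+.
\]
Let $\widehat\delta_{\sigma_0}$ be the estimator given by \eqref{est} and \eqref{hphi}.

\begin{theorem}\label{one}
The risk of $\widehat\delta_{\sigma_0}$ is at most $R_0$ for all $(\mu_i,\sigma_i)$. At $\mu_i=0$, $\sigma_i=\sigma_0$ we have $I(\theta,\widehat\delta_{\sigma_0})\ge c_1n^{-2/3}$, where $c_1>0$ is an absolute constant.
\end{theorem}
\begin{proof}
A line $y+t=s$, $t>0$, meets $\{y\ge y_0\}$ only if $s>y_0$, and then $\phi$ vanishes on it near $y=y_0$. So $\phi$ is locally Lipschitz on every such line.

Put $x=2\sqrt n|r|$. Both $\phi$ and $\dot\phi$ vanish if $y\ge y_0$ or $x>1$. For $x<1$ we have $|r|\le1/2$, and $\dot r=-r(1+r)$ gives $\dot\phi=x(1+r)/3\in[x/6,x/2]$. Consequently $0\le\phi+\dot\phi/n\le1/3$, so that $h\ge0$ and $V\le1/9-x/3$.

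Fix $y<y_0$. Since $t=(y_0-y)(1+r)$, the expectation $E\,Uh(y,T,Z)$ is a positive multiple of
\[
\int_{x<1}V\,(1+r)^ne^{-nr}\,e^{\lambda r}\,dr,\qquad \lambda=n-\frac{y_0-y}{\sigma}.
\]
On this range $1\ge(1+r)^ne^{-nr}\ge e^{-nr^2}\ge3/4$. The integral is therefore at most
\[
\frac1{\sqrt n}\int_0^1\Big(\frac19-\frac x4\Big)\cosh\Big(\frac{\lambda x}{2\sqrt n}\Big)dx.
\]
This is non-positive by Lemma \ref{sign}, because $1/9<1/8$. Thus $h$ is a one-sided correction, and Theorem \ref{construct} applies.

If $|S/\sigma_0-n|\le\sqrt n/4$, then $J\ge1/(6n)$. At $\sigma=\sigma_0$ this event has $\widetilde P$-probability $P(|\Gamma_{n+2}-n|\le\sqrt n/4)$. This number is positive for every $n$ and has a positive limit, so it is bounded away from zero. Corollary \ref{simple} completes the proof.
\end{proof}

\section{Lower bound for the risk of improved estimators of $\mu_i$}\label{s3}
Throughout this section $\delta$ is an arbitrary member of $\mathcal D_i$. Put
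\[
h=\delta-\delta_0,\qquad \Delta=R_0-R(\theta,\delta)\ge0,\qquad u=\frac{Y-\nu}\sigma,\qquad w=\frac T{n\sigma}.
\]
No smoothness or equivariance is assumed of $h$. Write $\|f\|^2=E_\theta f^2$ and $\langle f\rangle=E_\theta(fh)/\sigma$. By the triangle inequality, $\|h/\sigma\|\le2\sqrt{R_0}$ on $\Theta_0$. We shall use the moments
\begin{equation}\label{mom}
Ew=Ew^2=1-\frac1n,\quad E(1-w)^2=\frac1n,\quad E(1-w)^4=\frac{3n-2}{n^3},\quad Eu^2(u-3)^2=6.
\end{equation}
Since $(\delta_0-\nu)/\sigma=u-w$, we can define $q=q(\theta)\ge0$ by
\begin{equation}\label{q}
q^2=-2\langle u-w\rangle=\|h/\sigma\|^2+\Delta.
\end{equation}
In particular $|\langle f\rangle|\le\|f\|\,q$.

\subsection{A differential inequality}
Hodges and Lehmann \cite{HL51} bounded the bias of an estimator by means of a differential inequality. We follow their idea, but apply it to
\[
\Phi(\theta)=\langle uw\rangle.
\]
The weight $uw$ is chosen so that the derivative of $\Phi$ is close to $-q^2/2$ along the curves on which the population mean $\mu_i+\sigma_i$ is constant. By \eqref{mom}, $\|uw\|^2\le2$ and $\|uw-(u-w)\|^2=1+1/n$. Hence
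\begin{equation}\label{Phiq}
|\Phi|\le\sqrt2\,q,\qquad |\Phi|\le\sqrt{1+1/n}\;q+q^2/2.
\end{equation}

\begin{lemma}\label{ric}
Let $\alpha,\gamma>0$. Let $f$ be absolutely continuous on $[0,L]$, with $f'\le-\gamma f^2$ almost everywhere on $\{|f|>\alpha\}$. Then $f(L)$ and $-f(0)$ are at most $\max\{\alpha,1/(\gamma L)\}$.
\end{lemma}
\begin{proof}
Suppose $f(L)>\alpha$. As $f$ decreases on each interval where it exceeds $\alpha$, we have $f>\alpha$ on $[0,L]$. Then $(1/f)'\ge\gamma$, and so $1/f(L)\ge\gamma L$. For the second assertion consider $-f(L-\cdot)$.
\end{proof}

\begin{lemma}\label{flux}
For every $\theta\in\Theta_0$ we have $|\Phi(\theta)|\le60d_i$. If $\eta<1$ and $0<\epsilon<1$, then also
\begin{equation}\label{sharpflux}
-\frac{15}{\epsilon n}\le\iota\,\Phi(\theta)\le\frac{15}{\epsilon n}+\frac{2(1+5/\sqrt n)^2}{(1-\epsilon)n\ell}.
\end{equation}
\end{lemma}
\begin{proof}
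The function $\Phi$ is the integral of $h$ against a constant multiple of
\[
(y-\nu)_+\,t^{n-1}\sigma^{-n-3}e^{-(y+t-\nu)/\sigma}\cdot
t_*^{n_*-2}\sigma_*^{-n_*}e^{-(y_*+t_*-\nu_*)/\sigma_*}1\{y_*>\nu_*\}.
\]
We keep $\nu_*$ fixed. The kernel is locally Lipschitz in $(\nu,\sigma,\sigma_*)$. By the Cauchy--Schwarz inequality, the integrals of $|h|$ against the absolute values of its partial derivatives are locally bounded on $\Theta_0$. By Fubini's theorem, $\Phi$ is absolutely continuous along the paths below, and its derivative is obtained by the chain rule from
\begin{gather*}
\sigma\,\partial_\nu\Phi=\langle(u-1)w\rangle,\qquad
\sigma\,\partial_\sigma\Phi=\langle uw(u+nw-n-3)\rangle,\\
\sigma_*\partial_{\sigma_*}\Phi=\langle uw(v_*-n_*)\rangle,
\end{gather*}
where $v_*=(Y_*+T_*-\nu_*)/\sigma_*\sim\Gamma_{n_*}$.

Consider three paths that pass through $\theta$ at time $r=0$. On each of them $d\nu/dr=\sigma$, and the scales move as follows.
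\begin{itemize}
\item[(a)] Both scales are constant.
\item[(b)] $d\sigma/dr=-\sigma/n$, and $\sigma_*$ is constant.
\item[(c)] $d\sigma/dr=-\sigma/n$ and $d\sigma_*/dr=-\sigma_*/n$.
\end{itemize}
Paths (a) and (c) stay in $\Theta_0$ for all real $r$. Path (b) stays in $\Theta_0$ as long as $\iota r\ge-n\ell$. On each path,
\begin{equation}\label{ode}
\frac{d\Phi}{dr}=\langle u-w\rangle-\langle\rho\rangle\le-\frac{q^2}2+\|\rho\|\,q,
\end{equation}
where $\rho$ is, respectively,
\[
\rho_a=u(1-w),\qquad \rho_b=u(1-w)^2+\frac{uw(u-3)}n,\qquad
\rho_c=\rho_b+\frac{uw(v_*-n_*)}n.
\]
From \eqref{mom} and $n_*\ge2$,
\[
\|\rho_a\|=\sqrt{2/n},\qquad \|\rho_b\|\le\frac{2\sqrt6}n\le\frac5n,\qquad
\|\rho_c\|\le\frac{5+\sqrt{2n_*}}n\le\frac{5\sqrt{n_*}}n.
\]

If $|\Phi|>4\sqrt2\|\rho\|$, then \eqref{Phiq} gives $q>4\|\rho\|$, and so $d\Phi/dr\le-q^2/4\le-\Phi^2/8$. Apply Lemma \ref{ric} on both sides of $r=0$, letting $L\to\infty$ when the path allows it. The three paths give
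\begin{equation}\label{crude}
|\Phi|\le\frac8{\sqrt n},\qquad
|\Phi|\le\max\Big\{\frac{30}n,\frac8{n\ell}\Big\},\qquad
|\Phi|\le\frac{30\sqrt{n_*}}n,
\end{equation}
the second bound being used only if $\ell>0$. Since $\ell\ge1-\eta$, it follows that
\[
|\Phi|\le\frac{30}{n\max(\tau,1-\eta)}\le60d_i.
\]

Next, $|\Phi|\le(1+5/\sqrt n)q$ on $\Theta_0$. This is clear if $q\ge|\Phi|$. Otherwise $q<8/\sqrt n$ by \eqref{crude}, and it follows from the second part of \eqref{Phiq}. On path (b), if $|\Phi|>15/(\epsilon n)$, then $q>10/(\epsilon n)$, and \eqref{ode} gives
\[
\frac{d\Phi}{dr}\le-\frac{1-\epsilon}2q^2\le-\frac{1-\epsilon}{2(1+5/\sqrt n)^2}\,\Phi^2.
\]
Apply Lemma \ref{ric} with $L=n\ell$ on the bounded side of the path, and with $L\to\infty$ on the other side. This yields \eqref{sharpflux}.
\end{proof}

\subsection{Bound for the risk at a point}
\begin{theorem}\label{upper}
There is an absolute constant $C$ such that, for all $n_1,n_2\ge2$, $\delta\in\mathcal D_i$ and $\theta\in\Theta_0$,
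\[
R(\theta,\delta)\ge R_0-C\,d_i^{2/3}.
\]
Under \eqref{limit}, $R(\theta,\delta)\ge R_0-(1+o(1))(3d_i)^{2/3}$ uniformly in $\delta\in\mathcal D_i$.
\end{theorem}
\begin{proof}
By invariance we may assume that the given point has $\nu=0$ and $\sigma=1$. We vary only $\nu$, so $d_i$ stays fixed. Define, for almost every $y$, $g(y)=E\{w\,h(y,T,Z)\}$, and put
\[
K(\nu)=\int_\nu^\infty e^{\nu-y}g(y)^2\,dy.
\]
This is finite, since $Ew^2\le1$ implies $K\le\|h\|^2$. We have $\Phi(\nu)=\int_\nu^\infty(y-\nu)e^{\nu-y}g(y)\,dy$. Hence $\Phi'$ is locally absolutely continuous, and $\Phi''=2\Phi'-\Phi+g$ almost everywhere. The function $H=1/n-\Phi'$ therefore satisfies
\begin{equation}\label{Hprime}
H'-2H=\Phi-\frac2n-g,\qquad\text{where}\quad\Big|\Phi-\frac2n\Big|\le64d_i
\end{equation}
by Lemma \ref{flux}.

Since $\langle u-w\rangle=\Phi'+\langle\rho_a\rangle$ and $\|\rho_a\|^2=2/n$, equation \eqref{q} can be written as
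\[
2H=\Delta+\|h+\rho_a\|^2.
\]
As $Ew(1-w)=0$, we have $E\{w(h+\rho_a)\mid Y\}=g(Y)$. The conditional Cauchy--Schwarz inequality gives $\|h+\rho_a\|^2\ge K$. Thus, for every $\nu$,
\begin{equation}\label{HK}
2H(\nu)\ge\Delta(\nu)+K(\nu).
\end{equation}
In particular $H\ge K/2\ge0$ everywhere, and $\Delta(0)\le2H(0)$.

Fix $0<\alpha\le1$ and $L\ge1$, and put
\[
B=\sup_\nu\Phi-\inf_\nu\Phi+\frac{L+2}n,\qquad \gamma=e^{-2\alpha}(1-e^{-L}).
\]
For $\nu\le-\alpha$ we have $K(\nu)\ge e^{\nu-\alpha}\int_{-\alpha}^\alpha g^2$. Consequently
\begin{equation}\label{budget}
B\ge\int_{-\alpha-L}^{\alpha}H\ge\int_{-\alpha}^\alpha\Big(H+\frac\gamma2g^2\Big)
\ge\sqrt{2\gamma}\int_{-\alpha}^\alpha\sqrt H\,|g|.
\end{equation}
It also follows that $\int_{-\alpha}^\alpha\sqrt H\le\sqrt{2\alpha B}$, and that each of $[-\alpha,0]$ and $[0,\alpha]$ contains a point at which $H\le B/\alpha$. By \eqref{Hprime},
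\[
\big|(e^{-3\nu}H^{3/2})'\big|\le\tfrac32e^{3\alpha}\sqrt H\,(|g|+64d_i)\qquad\text{a.e. on }[-\alpha,\alpha].
\]
Integrate from each of these two points to $0$, add the results, and multiply by $\sqrt2$. With \eqref{budget} we obtain
\begin{equation}\label{final}
\Delta(0)^{3/2}\le\{2H(0)\}^{3/2}\le e^{3\alpha}\Big\{\frac{3B}{2\sqrt\gamma}+\Big(\frac{2B}\alpha\Big)^{3/2}+192\,d_i\sqrt{\alpha B}\Big\}.
\end{equation}

For $\alpha=L=1$, Lemma \ref{flux} gives $B\le126d_i$. Since $d_i\le1$, the right side of \eqref{final} is at most an absolute constant times $d_i$. This proves the first assertion.

Under \eqref{limit} we have $d_i\to0$, $nd_i\to\infty$ and $n\ell d_i\to1$. For fixed $\alpha$, $L$ and $\epsilon$, \eqref{sharpflux} gives $B\le\{2/(1-\epsilon)+o(1)\}d_i$, uniformly in $\delta$. So \eqref{final} implies
\[
\limsup\ \sup_{\delta\in\mathcal D_i}\frac{\Delta(0)^{3/2}}{d_i}\le\frac{3e^{3\alpha}}{(1-\epsilon)\sqrt\gamma}.
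\]
Letting $\epsilon\to0$, $\alpha\to0$ and $L\to\infty$ proves the second assertion.
\end{proof}

\begin{corollary}\label{window}
Let $\delta\in\mathcal D_i$ and $L>0$. Hold the other three parameters fixed. The average of $I(\theta,\delta)$ over any interval of values of $\mu_i$ of length $L\sigma_i/n_i$ is at most $2/n_i+240\,d_i/L$.
\end{corollary}
\begin{proof}
Take $\sigma=1$. By \eqref{HK}, $I\le\Delta\le2/n-2\Phi'$. Integrate, and use $|\Phi|\le60d_i$.
\end{proof}

\section{Largest improvement over the BAEE}\label{s4}
The construction and the lower bound together give the main result.

\begin{theorem}\label{main}
There are absolute constants $0<c<C<\infty$ such that, under squared error loss, for $i=1,2$, all $n_1,n_2\ge2$ and all $\theta\in\Theta_0$,
\[
c\,d_i^{2/3}\le G_i(\theta)\le C\,d_i^{2/3}.
\]
Along every sequence satisfying \eqref{limit},
\[
G_i(\theta)=(1+o(1))\left\{\frac{3}{n_i(1-\sigma_1/\sigma_2)}\right\}^{2/3}.
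\]
\end{theorem}
\begin{proof}
Since $R_0\ge1$, both upper bounds follow from Theorem \ref{upper}. For the lower bounds we may take $\mu_i=0$. If $\eta\ge1/2$, use Theorem \ref{ordered}(i). If $\eta<1/2$, then $d_i\le2/n_i$, and we use Theorem \ref{one} with $\sigma_0=\sigma_i$. Under \eqref{limit}, use Theorem \ref{ordered}(ii) and let $M\to\infty$, so that $\kappa\to2$. Finally, $n_i(1-\eta)d_i\to1$ under \eqref{limit}.
\end{proof}

\begin{corollary}
Up to absolute constant factors, for all $n_1,n_2\ge2$, $\sup_{\theta\in\Theta_0}G_i(\theta)$ equals
\[
\left(\frac1{n_i}-\frac1{n_1+n_2}\right)^{1/3}.
\]
The estimator $\delta_{10}$ attains this order at every point with $\mu_i=0$ and $\sigma_1=\sigma_2$.
\end{corollary}
\begin{proof}
The quantity $d_i$ is largest at $\eta=1$, where $d_i^2=\min(n_1,n_2)/n_i^2$. The expression in parentheses is $n_1n_2/\{n_i^2(n_1+n_2)\}$, which lies between half of this value and this value. Now apply Theorems \ref{main} and \ref{ordered}(i).
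\end{proof}

The next corollary measures the inadmissibility found in \cite{RS}, in the case of the location parameter.

\begin{corollary}
Consider a single exponential sample of size $n\ge2$ with unknown location and scale, under squared error loss. At every parameter point, the largest relative risk reduction among estimators dominating the BAEE of the location lies between two positive absolute constants times $n^{-2/3}$.
\end{corollary}
\begin{proof}
The lower bound is Theorem \ref{one}, after a shift. A one-sample dominating estimator belongs to $\mathcal D_1$, and its risk does not involve the second population. Theorem \ref{upper} with $\eta=1/2$ gives the upper bound.
\end{proof}

\begin{remark}\rm
The estimators of Section \ref{s2} favour one value of $\mu_i$, which must be chosen in advance. The value $0$, meaning that there is no guarantee time, is a natural choice. Some such localization is unavoidable. By Corollary \ref{window} with $L=\sqrt{n_i}$, the average improvement of any member of $\mathcal D_i$ over an interval of length $\sigma_i/\sqrt{n_i}$ is $O(1/n_i)$.
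\end{remark}

\section{Application to special sampling schemes}\label{s5}
The proofs use only the sufficiency and independence of the four statistics in \eqref{model}, and their distributions. Relative risk is unchanged when the estimand is multiplied by a known constant. So Theorem \ref{main} and the estimators of Section \ref{s2} carry over to the following schemes.

\subsection{Type-II and progressive type-II censoring}
Suppose that $m_i$ units of the $i$-th population are tested and that $n_i\ge2$ failure times $X_{i(1)}<\cdots<X_{i(n_i)}$ are observed. At the $j$-th failure a preassigned number $R_{ij}$ of surviving units is withdrawn, where $\sum_j(R_{ij}+1)=m_i$. Ordinary type-II censoring is the case in which all withdrawals take place at the last observed failure. The normalized spacings are independent exponential variables, so \eqref{model} holds with
\[
Y_i=m_iX_{i(1)},\qquad \nu_i=m_i\mu_i,\qquad T_i=\sum_{j=1}^{n_i}(R_{ij}+1)(X_{i(j)}-X_{i(1)}).
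\]
Thus the largest improvement depends on the design only through the numbers of observed failures.

\subsection{Record values}
Suppose that the first $n_i\ge2$ upper records of the $i$-th population are observed. Their successive differences are independent exponential variables. So \eqref{model} holds with $\nu_i=\mu_i$, where $Y_i$ is the first record and $T_i$ is the last record minus the first.

\section{Conclusion}
Under squared error loss, we have found the largest pointwise improvement over the BAEE of either location parameter when the scales are ordered. The answer holds up to absolute constants for all sample sizes of at least two and all parameter values, and its constant is exact in the regime \eqref{limit}. For samples of equal size $n$, the order restriction raises the best improvement from order $n^{-2/3}$ to order $n^{-1/3}$. Estimators that are equivariant under shifts of their own sample cannot reach either order. We have not determined the exact constant at $\sigma_1=\sigma_2$ or at a fixed ratio of scales, and we make no claim about the admissibility of the proposed estimators or about other loss functions.

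\end{document}
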